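# High-dimensional predictive regression with many stochastic trends: consistency of the LASSO and its exact error in Gaussian systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koo, Anderson, Seo and Yao give a convergence rate for the LASSO in a predictive regression with a fixed number of integrated predictors. We remove this restriction without changing the estimator. Suppose that $s$ of $d$ predictors are relevant, there are $n$ observations, and $s\ln(n+d)/n\to0$. With a suitable penalty, the LASSO is consistent in the Euclidean and prediction norms for any number of integrated predictors and any cointegration rank. This requires sub-Gaussian martingale errors and trends, stationary components with bounded sample second moments, and nondegenerate first differences. A strong mixing version holds under a stricter sparsity condition. For Gaussian systems in which all but a fixed number of the trends are irrelevant and exogenous, we obtain the exact leading terms of the prediction error, the $\ell_1$ error and the bias of the cointegrating coefficients. In these systems, if the number of trends far exceeds $\sqrt{ns}$ and $s\ln^2(n+d)/n\to0$, we also find the best errors over all penalties. They decrease as a fourth root of the sample size, up to a logarithm.

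**Keywords:** predictive regression, cointegration, LASSO, stochastic trends

**JEL:** C13, C22, C55

## 1 Introduction

This paper studies the LASSO when the integrated predictors may outnumber the observations and may be cointegrated in an unknown way. Koo, Anderson, Seo and Yao (2020), henceforth KASY, apply the LASSO to the raw predictors. With a fixed number $k$ of $I(1)$ predictors, $p$ stationary predictors and an assumed compatibility condition, their Proposition 1 bounds the $\ell_1$ error by $O_p(s\ln p/\sqrt n)$. Their Proposition 2 concerns the cointegrating vector at rate $n$. (The numbering is that of their working paper.)

There is an obstacle to letting $k$ grow. Standard proofs take the penalty $\lambda$ above every normalized score, and the normalized score of a random walk does not vanish. A penalty that large shrinks away the stationary and cointegrating signals. This has been taken to mean that the estimator fails when predictors of all three types are mixed in high dimensions.

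We let $\lambda\to0$, so that many irrelevant trends can enter the fit, and we determine what this costs. Write $L=\ln(n+k+p)$.

First, suppose that errors and trends have sub-Gaussian martingale structure and that the first differences are nondegenerate. For $\lambda$ above a multiple of $\sqrt{L/n}$ with $s\lambda^2\to0$, the squared prediction error is at most of order
$$
s\lambda^2+\frac{\ln(e+k\lambda^2)}{n\lambda^2}.
$$
No compatibility condition is assumed, and the cointegration rank is free. With a power of $L$ in the numerator and a stricter sparsity condition, the bound also holds for strongly mixing data.

Second, we consider Gaussian systems with a fixed cointegrated block and a diverging number of irrelevant exogenous trends. There we compute the prediction and $\ell_1$ errors with their constants. The formulas show that the bound above has the right order when $k\lambda^2$ stays away from zero. They also give the bias of the cointegrating coefficients and the best performance over all penalties.

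Section 2 reviews earlier work, Section 3 sets out the model, and Section 4 states the results. Section 5 concludes. The regularity conditions and proofs are in Appendix A.

## 2 Relevant literature

Lee, Shi and Gao (2022) analyse LASSO estimators with a fixed number of predictors of mixed persistence, and Smeekes and Wijler (2021) allow moderate dimensions. Wijler (2022) and Mei and Shi (2024) allow more unit root predictors than observations. Gao et al. (2026) extend the theory to local unit roots. For mixtures, the last two papers standardize the predictors, and Mei and Shi show that the coefficients of cointegrated predictors are then shrunk to zero.

The closest recent work is Chen, Liao, Mei and Shi (2026). They prove that the standardized LASSO is inconsistent under cointegration, and they obtain an oracle property for a constrained nonconvex penalty. Their Remark 2 argues that removing the standardization cannot restore consistency, because the penalty must then diverge. Propositions 1 and 2 below show that it need not diverge. We do not claim that the LASSO matches the rate of their oracle estimator.

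Our proofs borrow several ideas. Dalalyan, Hebiri and Lederer (2017) show that correlated designs permit small penalties. Lemma 2 combines the method of mixtures (de la Peña, Klass and Lai, 2004) with a sparsity prior (Dalalyan and Tsybakov, 2008). Lemma 3 follows the small-ball and sparsification arguments of Lecué and Mendelson (2017) and Oliveira (2016). The two terms in our exact formula correspond to the large signal bias and the noise barrier of Bellec (2018); see also van de Geer (2018). We evaluate the second by Gordon's (1988) comparison inequality, which Stojnic (2013) and Thrampoulidis, Oymak and Hassibi (2015) used for designs with independent rows. That the bias of least squares grows with the number of unit roots was observed by Abadir, Hadri and Tzavalis (1999).

## 3 Econometric framework: Predictive regression

The model is
$$
y_t=x_{t-1}'\beta^0+z_{t-1}'\alpha^0+u_t=w_{t-1}'\theta^0+u_t,\qquad t=1,\dots,n, \tag{1}
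$$
where $x_t\in\mathbb R^k$ is integrated and $z_t\in\mathbb R^p$ is stationary. Put $d=k+p$ and $L=\ln(n+d)$. The support $S_0$ of $\theta^0$ has $s\ge1$ elements. All of these may depend on $n$.

We describe the predictors by a Beveridge–Nelson decomposition
$$
w_t=M_t+v_t. \tag{2}
$$
The martingale $M_t$ moves in a subspace of dimension $q\le k$, so there are $q$ stochastic trends and the cointegration rank is $k-q$. The forecaster knows neither $q$ nor which predictors are integrated.

Let $W$, $\mathbf M$ and $\mathbf V$ have $t$-th rows $w_{t-1}'$, $M_{t-1}'$ and $v_{t-1}'$. Write $\|\cdot\|$ for the Euclidean norm, $\langle a,b\rangle_n=a'b/n$ and $\|a\|_n^2=a'a/n$. The letters $c,C$ denote positive constants that may change between lines, and "w.p.a.1" means with probability approaching one.

## 4 LASSO selection of predictors

The estimator is that of KASY:
$$
\hat\theta\in\arg\min_\theta\ \|Y-W\theta\|_n^2+\lambda\|\theta\|_1,\qquad \hat\Delta=\hat\theta-\theta^0. \tag{3}
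$$
Unlike them, we do not rescale any coordinate of $\theta$. The results hold for every minimizer.

### 4.1 Consistency and rate of convergence

Conditions **A1**–**A3** require sub-Gaussian martingale differences for the errors and trend innovations, bounded sample second moments for $v_t$, and a small-ball condition on $w_t-w_{t-1}$. The error may be correlated with current innovations to the predictors. Define
$$
r_n=\frac1n\min\Big\{q\ln n,\ \frac{\ln(e+k\lambda^2)}{\lambda^2}\Big\}. \tag{4}
$$

**Proposition 1** *Let **A1**–**A3** hold. There is a constant $C_0$ such that, if $\lambda\ge C_0\sqrt{L/n}$ and $s\lambda^2\to0$, then*
$$
\|W\hat\Delta\|_n^2+\|\hat\Delta\|^2+\lambda\|\hat\Delta\|_1=O_p(s\lambda^2+r_n). \tag{5}
$$

The prediction and Euclidean errors therefore vanish whenever $\sqrt{L/n}\ll\lambda\ll s^{-1/2}$. Such a penalty exists as soon as $sL/n\to0$. The choice $\lambda=(L/ns)^{1/4}$ gives, for any $k$ and $q$,
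$$
\|W\hat\Delta\|_n^2=O_p\big(\sqrt{sL/n}\big),\qquad \|\hat\Delta\|_1=O_p\big(s^{3/4}(L/n)^{1/4}\big).
$$

If $q=O(s)$, the choice $\lambda=C_0\sqrt{L/n}$ gives $\|\hat\Delta\|_1=O_p(s\sqrt{L/n})$, however large $k$ is. When $p$ is at least a power of $n$, this improves the rate of KASY by a factor $\sqrt{\ln p}$.

Their rescaled cointegrating vector is covered as well. Let $k$ be fixed, $M_t'\theta^0=0$ and $s\sqrt{L/n}\to0$. Suppose that the $x$-block of $\mathbf M'\mathbf M/n^2$ converges weakly to a matrix with null space spanned by a fixed $\beta^0\ne0$. Since $\|\mathbf M\hat\Delta\|_n\le\|W\hat\Delta\|_n+C\|\hat\Delta\|_1$, the part of $\hat\beta$ orthogonal to $\beta^0$ is $O_p(s\sqrt L/n)$. Hence $\hat\delta=\hat\beta/\|\hat\beta\|_1$ satisfies $\sqrt n\|\hat\delta-\delta^0\|_1=O_p(s\sqrt{L/n})$.

KASY allow serially correlated errors and sub-Weibull tails. Condition **A5** is of this kind. It asks for strong mixing of the errors and first differences, a nondegenerate variance of the differences, and a quantitative form of orthogonality between $u_t$ and the stationary combinations of $w_{t-1}$.

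**Proposition 2** *Let **A5** hold in place of **A1**–**A3**. There is a constant $c_0$, depending only on the mixing and tail exponent, such that, if $\lambda\ge L^{c_0}/\sqrt n$, $s\lambda^2\to0$ and $sL^{c_0}/\sqrt n\to0$, then*
$$
\|W\hat\Delta\|_n^2+\lambda\|\hat\Delta\|_1=O_p\Big(s\lambda^2+\frac{L^{c_0}}{n\lambda^2}\Big).
$$

### 4.2 Exact error and the cointegrating vector

Condition **A4** specifies a Gaussian system with $M_t=Af_t$, where $f_t$ is a standard random walk, and a balanced regression, $A'\theta^0=0$. A fixed number of integrated predictors, with coefficients $\beta_1$, load on their trends through a fixed matrix $A_1$. The innovations to these trends have covariance $\sigma_{eu}$ with $u_t$. Every other integrated predictor is irrelevant and has its own exogenous trend. The nonzero coefficients are bounded away from zero and infinity. The process $v_t$ has variance $\Sigma$ and may be serially dependent and correlated with the errors.

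The shrinkage bias is described by
$$
\psi(b)=\sum_{j\in S_0}\operatorname{sgn}(\theta_j^0)b_j+\sum_{j\notin S_0}|b_j|,\qquad
b^*=\arg\min_{A'b=0}\{b'\Sigma b+2\psi(b)\},\qquad \nu=b^{*\prime}\Sigma b^*.
$$
Both $\nu$ and $\|b^*\|_1$ are of order $s$.

To describe the cost of the trends, put $\bar\sigma^2=\operatorname{Var}(u_t)+\|\sigma_{eu}\|^2$. For $Z\sim N(0,1)$, let $\mu_0(\tau)=P(|Z|>\tau)$ and $\mu_i(\tau)=E(|Z|-\tau)_+^i$. Define $\tau>0$, $m$, $m_2$ and $\rho$ by
$$
m=k\mu_0(\tau),\qquad m_2=k\mu_2(\tau),\qquad \lambda^2(2m-m_2)=\bar\sigma^2\tau^2,\qquad \rho=\frac{\bar\sigma^2m^2}{n(2m-m_2)}. \tag{6}
$$
Lemma 5 shows that the solution is unique and that $\rho\asymp m/n\asymp\ln(1+k\lambda^2)/(n\lambda^2)$. More precisely,
$$
\rho\sim\frac{\bar\sigma^2k}{n}\quad\text{if }k\lambda^2\to0,\qquad
\rho\sim\frac{\bar\sigma^4\ln(k\lambda^2)}{2n\lambda^2}\ \text{ and }\ \frac{m_2}m\to0\quad\text{if }k\lambda^2\to\infty .
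$$

**Proposition 3** *Let **A1**–**A4** hold, with $k\to\infty$, $s\lambda^2\to0$ and $n\lambda^2/L\to\infty$. Put $R=s\lambda^2+\rho$. Then*
$$
\|W\hat\Delta\|_n^2=\tfrac14\lambda^2\nu+\rho+o_p(R), \tag{7}
$$
$$
\lambda\|\hat\Delta\|_1=\tfrac12\lambda^2\|b^*\|_1+2(1-m_2/m)\rho+o_p(R), \tag{8}
$$
$$
A_1'\hat\beta_1=-\frac{2m}{n}\,\sigma_{eu}+o_p(R). \tag{9}
$$
*Expansions (7) and (8) are uniform over penalties in $[\lambda,C\lambda]$ for any fixed $C$.*

In these systems the prediction and $\ell_1$ bounds in (5) are attained when $k\lambda^2$ is bounded away from zero. Otherwise the prediction bound is sharp up to a factor $\ln n$. The tuning of KASY does not carry over to many trends. If $k=p=n$, $s$ is fixed and $\lambda=\ln p/\sqrt n$, then (8) gives $\|\hat\Delta\|_1\asymp\sqrt n\ln\ln n/\ln^3n$, which diverges.

The vector $A_1'\hat\beta_1$ measures the departure of $\hat\beta_1$ from the cointegration space. Suppose that $\sigma_{eu}\ne0$ and $s\lambda^2=O(\rho)$. Then (9) gives $(n/m)A_1'\hat\beta_1\to-2\sigma_{eu}$ in probability. The bias of Stambaugh (1999) is thus magnified in proportion to $m\to\infty$, and the cointegrating vector is no longer $n$-consistent.

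### 4.3 The best penalty

**Corollary 1** *Let **A1**–**A4** hold, with $\ell=\ln(k/\sqrt{ns})\to\infty$ and $sL^2/(n\ell)\to0$. Then*
$$
\inf_{\lambda>0}\|W\hat\Delta\|_n^2=(1+o_p(1))\,\bar\sigma^2\sqrt{\frac{\nu\ell}{2n}},
$$
$$
\inf_{\lambda>0}\|\hat\Delta\|_1=(1+o_p(1))\,\frac{2\bar\sigma}3\,\|b^*\|_1^{3/4}\Big(\frac{6\ell}{n}\Big)^{1/4}.
$$
*The infima are attained to first order at $\lambda^4=2\bar\sigma^4\ell/(n\nu)$ and $\lambda^4=6\bar\sigma^4\ell/(n\|b^*\|_1)$, respectively.*

The infima are taken sample by sample. The lower bounds therefore apply to cross-validation and to every other data-driven penalty.

## 5 Conclusion

Under the conditions of Proposition 1, the estimator of KASY tolerates any number of integrated predictors and any cointegration rank. Many trends slow it down but do not make it inconsistent. In the Gaussian systems of Proposition 3 we have found the size of this effect, including its constants. We have not obtained these constants for non-Gaussian data, nor the fluctuations of the cointegrating coefficients around the bias in (9).

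## References

Abadir, K. M., Hadri, K. and Tzavalis, E. (1999), 'The influence of VAR dimensions on estimator biases', *Econometrica* **67**, 163–181.

Bellec, P. C. (2018), 'The noise barrier and the large signal bias of the Lasso and other convex estimators', arXiv:1804.01230.

Chen, H., Liao, C., Mei, Z. and Shi, Z. (2026), 'Cointegrated regressors: Where folded concave penalties go beyond LASSO', arXiv:2610.14617.

Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017), 'On the prediction performance of the Lasso', *Bernoulli* **23**, 552–581.

Dalalyan, A. S. and Tsybakov, A. B. (2008), 'Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity', *Machine Learning* **72**, 39–61.

de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004), 'Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws', *Annals of Probability* **32**, 1902–1933.

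Gao, Z., Lee, J. H., Mei, Z. and Shi, Z. (2026), 'LASSO inference for high dimensional predictive regressions', arXiv:2409.10030.

Gordon, Y. (1988), 'On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$', *Lecture Notes in Mathematics* **1317**, 84–106.

Koo, B., Anderson, H. M., Seo, M. H. and Yao, W. (2020), 'High-dimensional predictive regression in the presence of cointegration', *Journal of Econometrics* **219**, 456–477.

Lecué, G. and Mendelson, S. (2017), 'Sparse recovery under weak moment assumptions', *Journal of the European Mathematical Society* **19**, 881–904.

Lee, J. H., Shi, Z. and Gao, Z. (2022), 'On LASSO for predictive regression', *Journal of Econometrics* **229**, 322–349.

Loh, P.-L. and Wainwright, M. J. (2012), 'High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity', *Annals of Statistics* **40**, 1637–1664.

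McLeish, D. L. (1975), 'A maximal inequality and dependent strong laws', *Annals of Probability* **3**, 829–839.

Mei, Z. and Shi, Z. (2024), 'On LASSO for high dimensional predictive regression', *Journal of Econometrics* **242**, 105809.

Oliveira, R. I. (2016), 'The lower tail of random quadratic forms with applications to ordinary least squares', *Probability Theory and Related Fields* **166**, 1175–1194.

Phillips, P. C. B. and Hansen, B. E. (1990), 'Statistical inference in instrumental variables regression with I(1) processes', *Review of Economic Studies* **57**, 99–125.

Rio, E. (2009), 'Moment inequalities for sums of dependent random variables under projective conditions', *Journal of Theoretical Probability* **22**, 146–163.

Smeekes, S. and Wijler, E. (2021), 'An automated approach towards sparse single-equation cointegration modelling', *Journal of Econometrics* **221**, 247–276.

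Stambaugh, R. F. (1999), 'Predictive regressions', *Journal of Financial Economics* **54**, 375–421.

Stojnic, M. (2013), 'A framework to characterize performance of LASSO algorithms', arXiv:1303.7291.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015), 'Regularized linear regression: A precise analysis of the estimation error', *Proceedings of Machine Learning Research* **40**, 1683–1709.

van de Geer, S. (2018), 'On tight bounds for the Lasso', *Journal of Machine Learning Research* **19**(46), 1–48.

Wijler, E. (2022), 'A restricted eigenvalue condition for unit-root non-stationary data', arXiv:2208.12990.

## A Proofs

**Assumptions**

Fix $K\ge1$ and a filtration $\{\mathcal F_t\}_{t\ge-1}$, and put $\varepsilon_t=w_t-w_{t-1}$.

**A1** The error $u_t$ is adapted, and $E(e^{au_t}\mid\mathcal F_{t-1})\le e^{Ka^2/2}$ for all real $a$.

**A2** In (2), $M_t$ and $v_t$ are adapted, with $M_t=0$ for $t<0$. Each $M_{tj}-M_{t-1,j}$ satisfies the bound in **A1**. The vector $M_t$ lies in a nonrandom $q$-dimensional subspace on which the last $p$ coordinates vanish. Also $\max_j\|\mathbf V_j\|_n^2\le K$ w.p.a.1.

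**A3** For some integer $1\le l\le K$, all $t\ge l$ and all unit vectors $b$,
$$
P(|b'\varepsilon_t|\ge1/K\mid\mathcal F_{t-l})\ge1/K.
$$

**A4** We have $M_t=Af_t$ with $f_t=\sum_{i=0}^te_i$, and the following hold.

1. The matrix $A$ is $\operatorname{diag}(A_1,I_{k-k_1})$ followed by $p$ zero rows, where $A_1$ is a fixed $k_1\times q_1$ matrix of rank $q_1$.
2. The vectors $(u_t,e_t')'$ are i.i.d. centred Gaussian, with $\operatorname{Var}(u_t)=\sigma^2>0$, $\operatorname{Var}(e_t)=I_q$ and $E(e_tu_t)=(\sigma_{eu}',0')'$. Here $\sigma$ and $\sigma_{eu}\in\mathbb R^{q_1}$ are fixed.
3. The process $v_t$ is centred, stationary and Gaussian, with variance $\Sigma$ and spectral density bounded by $K$ in operator norm.
4. We have $A'\theta^0=0$, and $1/K\le|\theta_j^0|\le K$ for $j\in S_0$.

**A5** The sequence $\{(u_t,\varepsilon_t)\}_{t\in\mathbb Z}$ is centred, strictly stationary and strongly mixing. For a fixed $a_0>0$, its mixing coefficients satisfy $\alpha(i)\le K\exp(-i^{a_0}/K)$. For all $r\ge2$, the $L^r$ norms of $u_t$, $\varepsilon_{tj}$ and $w_{0j}$ are at most $Kr^{1/a_0}$. Also $\operatorname{Var}(\varepsilon_t)\succeq I/K$. Finally, $\Lambda=\Omega\varpi$ for some vector with $\|\varpi\|_1\le K$, where
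$$
\Lambda=\sum_{i\ge1}E(u_{t+i}\varepsilon_t),\qquad \Omega=\sum_{i\in\mathbb Z}E(\varepsilon_t\varepsilon_{t+i}').
$$

**Remark 1** Conditions **A1**–**A4** are compatible. For example, when $L=o(n)$, take $v_t$ i.i.d. $N(0,I)$ and independent of everything else in **A4**. The last part of **A5** holds with $\varpi=0$ if $u_t$ is uncorrelated with past predictors. In general, a stationary mixing combination $b'w_t$ has $\Omega b=0$ and $b'\Lambda=E(u_tb'w_{t-1})$, so the condition makes it orthogonal to the error.

### A.1 Propositions

All three proofs verify the following two inequalities, simultaneously for all $b\in\mathbb R^d$:
$$
2\langle u,Wb\rangle_n\le\tfrac12\|Wb\|_n^2+\tfrac12\lambda\|b\|_1+\zeta, \tag{10}
$$
$$
\|Wb\|_n^2\ge\kappa\|b\|^2-\epsilon_n\|b\|_1^2 . \tag{11}
$$
Lemma 1 turns them into error bounds.

**Proof of Proposition 1.** By Lemma 3, (11) holds w.p.a.1 with constant $\kappa$ and $\epsilon_n=CL/n$. Note that $s\epsilon_n\to0$. We prove (10) with $\zeta=O_p(r_n+1/n)$, treating the two terms of the minimum in turn.

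*The second term.* Put $\tau^2=\ln(e+k\lambda^2)\le L$ and $h=\lfloor cn\lambda^2/\tau^2\rfloor$, with $c$ small. For $C_0$ large, $1\le h\le n$. Let $H$ be the moving average matrix of Lemma 3. Since
$$
ke^{-n/h}\le ke^{-\tau^2/\lambda^2}\le\lambda^{-2}e^{1-1/\lambda^2}\to0,
$$
that lemma shows that w.p.a.1 the first $k$ columns of $G=(I-H)W$ have norm at most $5\sqrt{Knh}$. The other columns have norm at most $2\sqrt{Kn}$.

Apply Lemma 2 with these bounds, taking $\tau_j=\tau$ for $j\le k$ and $\tau_j=\sqrt L$ for $j>k$. Then $\sum_j\chi(\tau_j)\le2\lambda^{-2}+2$. Also $4\sqrt K\tau_jc_j\le n\lambda/4$ for all $j$, if $c$ is small and $C_0$ is large. As $\|Gb\|\le2\|Wb\|$, we obtain
$$
u'(I-H)Wb\le\tfrac18\|Wb\|^2+\tfrac14n\lambda\|b\|_1+O_p(\lambda^{-2}).
$$
Moreover $u'HWb\le\frac18\|Wb\|^2+2\|H'u\|^2$, and $E\|H'u\|^2\le Kn/h=O(\tau^2/\lambda^2)$. Adding the two bounds gives (10) with $\zeta=O_p(\tau^2/(n\lambda^2))$.

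*The first term.* If it is the smaller one, then $q\le n$. Take a basis matrix of the subspace in **A2**, and choose the $q$ rows $\mathcal J$ that maximize the absolute determinant. Cramer's rule gives $\mathbf M=\mathbf M_{\mathcal J}B$ for a nonrandom $B$ with entries in $[-1,1]$. Since $E\|\mathbf M_{\mathcal J}\|_F^2\le Kn^3$, the columns of $\mathbf M_{\mathcal J}$ have norm at most $n^2$ w.p.a.1.

Apply Lemma 2 to $G=(\mathbf M_{\mathcal J},\mathbf V)$ at the vector $(Bb,b)$. Use $(c_j,\tau_j)=(n^2,n^{-3})$ in the first block and $(\sqrt{Kn},\sqrt L)$ in the second. As $\|Bb\|_1\le n\|b\|_1$, we get (10) with $\zeta=O_p((q\ln n+1)/n)$.

Lemma 1 now bounds the first and third terms of (5). The second follows from (11), because $\epsilon_n(s\lambda^2+r_n)/\lambda^2=O(1)$. ■

**Proof of Proposition 2.** Let $E_t$ condition on $\{(u_i,\varepsilon_i):i\le t\}$, and let $|\cdot|_r$ be the $L^r$ norm, where $r\in\{L,2L,4L\}$. Write $\lesssim$ for an inequality up to a factor $CL^{c_1}$, with $c_1$ depending only on $a_0$. We use three facts.

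- If $Y$ depends only on dates from $t+i$ onwards, then $|E_tY-EY|_r\le6\alpha(i)^{1/(2r)}|Y|_{2r}$ (McLeish, 1975, Lemma 2.1). Here $\sum_i\alpha(i)^{1/(4r)}\lesssim1$.
- Martingale differences satisfy $|\sum d_t|_r^2\le(r-1)\sum|d_t|_r^2$ (Rio, 2009, Theorem 2.1). Writing $Y_t=\sum_{j\ge0}(E_{t-j}-E_{t-j-1})Y_t$ shows that a sum of $N$ adapted centred variables has norm at most $2\sqrt{rN}\sum_{j\ge0}\max_t|E_{t-j}Y_t|_r$.
- The maximum of $d^2$ variables with $L^L$ norms at most $B$ is $O_p(B)$.

Let $a_t$ and $b_t$ each be one of $u_t$, $\varepsilon_{tj}$ or $\varpi'\varepsilon_t$. By the first two facts, a sum of $N$ terms $b_t$ with weights in $[-1,1]$ has norm $\lesssim\sqrt N$.

Next consider $Y_t=a_t\sum_{i=0}^{2h}c_{ti}b_{t-i}$ with $|c_{ti}|\le1$. Given $j$, split the inner sum at $j'=\lfloor j/2\rfloor$. For the part with $i\ge j'$, condition first at date $t-j'$ and apply the first fact to $a_t$. For the part with $i<j'$, apply the first fact to the whole product. Hölder's inequality gives $|E_{t-j}Y_t-EY_t|_L\lesssim\alpha(j')^{1/(4L)}\sqrt h$ for $j\ge2$, and the bound $\sqrt h$ for $j<2$. Hence, for a sum over at most $3n$ dates,
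$$
\Big|\sum_t(Y_t-EY_t)\Big|_L\lesssim\sqrt{nh}. \tag{12}
$$

Taking only $i=0$ in (12), the sample second moments of $\varepsilon_t$ are within $O_p(L^{c_1}/\sqrt n)$ of their means, uniformly over entries. Since $\sum_{t=1}^{n-1}(b'\varepsilon_t)^2\le4\|Wb\|^2$, this proves (11) with $\epsilon_n=O_p(L^{c_1}/\sqrt n)$.

For (10), take $c_0\ge\max(2c_1+1,2/a_0)$ and $h=\lfloor n\lambda^2/L^{c_0}\rfloor$. With $g_i=\min\{1,(2-|i|/h)_+\}$, define
$$
R_t=\sum_{i\ge1}g_iu_{t+i}-\sum_{i\in\mathbb Z}g_i\,\varpi'\varepsilon_{t+i},\qquad \phi_t=u_t-(R_{t-1}-R_t).
$$
The second sum is a long-run covariance correction in the spirit of Phillips and Hansen (1990). The variable $\phi_t$ is a sum of $3h$ terms with weights $\pm1/h$, so $E\phi_t^2\le C/h$. Summation by parts gives
$$
W'(u-\phi)=R_0w_0-R_nw_{n-1}+\sum_{t=1}^{n-1}R_t\varepsilon_t .
$$
Each coordinate of $E(R_t\varepsilon_t)$ differs from that of $\Lambda-\Omega\varpi=0$ by at most $C\sum_{i>h}\alpha(i)^{1/2}=O(1/n)$. Indexing each product by its later date writes each coordinate of the last sum as three sums of the form in (12). The boundary terms also have norm $\lesssim\sqrt{nh}$. Therefore
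$$
\|W'(u-\phi)\|_\infty=O_p(L^{c_1}\sqrt{nh})=o_p(n\lambda).
$$
This gives (10) with $\zeta=2\|\phi\|_n^2=O_p(1/h)$, and Lemma 1 applies. ■

**Notation under A4.** Let $U$ be the $n\times n$ lower triangular matrix of ones. Its singular values are
$$
\varsigma_i=\Big\{2\sin\frac{(2i-1)\pi}{4n+2}\Big\}^{-1}\asymp\frac ni .
$$
Let $\mathbf E$ have rows $e_0',\dots,e_{n-1}'$, and put $F=U\mathbf E$. Split $F=(F_1,F_2)$, $\mathbf E=(\mathbf E_1,\mathbf E_2)$ and $\gamma=(\gamma_1',\gamma_2')'$ after the first $q_1$ coordinates. Every $\Delta\in\mathbb R^d$ can be written uniquely as
$$
\Delta=A^+\gamma+b,\qquad A^+=A(A'A)^{-1},\qquad \gamma=A'\Delta,\qquad A'b=0 .
$$
Then $W\Delta=F\gamma+\mathbf V\Delta$. The maps $A'$ and $A^+$ are bounded in both $\ell_1$ and $\ell_2$.

If $A'b=0$, then **A3** gives $c\|b\|^2\le E(b'\varepsilon_t)^2\le4b'\Sigma b$. So $b^*$ is unique, and homogeneity of $\psi$ gives $\psi(b^*)=-\nu$. Comparison with multiples of $-\theta^0$ gives $\nu\ge\|\theta^0\|_1^2/(\theta^{0\prime}\Sigma\theta^0)\ge cs$. Also $\nu\le\|b^*\|_1\le2\|b^*_{S_0}\|_1\le C\sqrt{s\nu}$. Thus $\nu\asymp\|b^*\|_1\asymp s$.

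**Proof of Proposition 3.** By Lemma 5, $R\to0$. Define
$$
Q_1(\gamma)=\|F\gamma\|_n^2-2\langle u,F\gamma\rangle_n+\lambda\|\gamma\|_1,\qquad Q_2(b)=b'\Sigma b+\lambda\psi(b).
$$
On the kernel of $A'$, the minimizer of $Q_2$ is $\tilde b=\lambda b^*/2$, with value $-\lambda^2\nu/4$. Let $\tilde\gamma$ minimize $Q_1$. The first-order conditions and Lemma 6 give
$$
\|F'(u-F\tilde\gamma)\|_\infty\le n\lambda/2,\qquad -Q_1(\tilde\gamma)=\|F\tilde\gamma\|_n^2=\rho(1+o_p(1)). \tag{13}
$$
Comparison with the minimum at penalty $\lambda/2$ gives $\lambda\|\tilde\gamma\|_1=O_p(\rho)$.

*Step 1: localization.* Lemma 4 and (11) show that, w.p.a.1 and for all $\Delta$,
$$
\|\mathbf V\Delta\|_n\le C(\|\Delta\|+\lambda\|\Delta\|_1)\le C'(\|W\Delta\|_n+\lambda\|\Delta\|_1).
$$
So $\|FA'\Delta\|_n$ obeys the same bound. Applying (13) at a small fixed multiple of $\lambda$ gives
$$
\langle u,FA'\Delta\rangle_n\le O_p(\sqrt\rho)(\|W\Delta\|_n+\lambda\|\Delta\|_1)+\lambda\|\Delta\|_1/8 .
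$$
The exponential supermartingale from **A1**, together with **A2**, gives $\|\mathbf V'u\|_\infty=O_p(\sqrt{nL})=o_p(n\lambda)$. Hence (10) holds with $\zeta=O_p(\rho)$.

Let $(\hat\gamma,\hat b)$ be the components of $\hat\Delta$. By Lemma 1 and (11), both $(\hat\gamma,\hat b)$ and $(\tilde\gamma,\tilde b)$ lie in
$$
\mathcal K=\{(\gamma,b):A'b=0,\ \|F\gamma\|_n^2+\|b\|^2+\lambda\|\gamma\|_1+\lambda\|b\|_1\le BR\}
$$
with limiting probability as close to one as we wish, if the constant $B$ is large.

*Step 2: separation by frequency.* All estimates in this step are uniform on $\mathcal K$. There $\lambda^2(\|\gamma\|_1^2+\|b\|_1^2)=o(R)$. Fix $\epsilon\in(0,1)$ and put $N=\lceil\epsilon n\rceil$. Let $P$ and $\tilde P$ project on the leading $N$ left and right singular vectors of $U$. Lemma 4 gives
$$
\|F\gamma\|_n^2\ge\varsigma_N^2\|\tilde P\mathbf E\gamma\|_n^2\ge c\epsilon^{-2}\{(\epsilon-o_p(1))\|\gamma\|^2-o_p(R)\}.
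$$
As $\epsilon$ is arbitrary, $\|\gamma\|^2=o_p(R)$. Further applications of Lemma 4 give
$$
\|(I-P)F\gamma\|_n^2\le\varsigma_N^2\|\mathbf E\gamma\|_n^2=o_p(R),\qquad \|P\mathbf Vb\|_n^2\le C\epsilon BR+o_p(R),
$$
$$
\|\mathbf VA^+\gamma\|_n^2=o_p(R),\qquad \|\mathbf Vb\|_n^2=b'\Sigma b+o_p(R).
$$
Splitting $\langle F\gamma,\mathbf Vb\rangle_n$ along $P$ and $I-P$, and then letting $\epsilon\to0$, shows that it is $o_p(R)$. Consequently
$$
\|W\Delta\|_n^2=\|F\gamma\|_n^2+b'\Sigma b+o_p(R),\qquad \langle u,W\Delta\rangle_n=\langle u,F\gamma\rangle_n+o_p(R). \tag{14}
$$

On the $k-k_1$ irrelevant integrated coordinates, $b$ vanishes and $\Delta$ equals $\gamma_2$. Also $\lambda\|\gamma_1\|_1=o_p(\lambda\sqrt R)=o_p(R)$. Since $\|\Delta\|_\infty=o_p(1)$, the signs on $S_0$ are preserved. Therefore
$$
\begin{aligned}
\lambda\|\Delta\|_1&=\lambda\|\gamma\|_1+\lambda\|b\|_1+o_p(R),\\
\lambda(\|\theta^0+\Delta\|_1-\|\theta^0\|_1)&=\lambda\|\gamma\|_1+\lambda\psi(b)+o_p(R).
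\end{aligned} \tag{15}
$$

*Step 3: the expansions.* By (14) and (15), the criterion in (3), minus its value at $\theta^0$, equals $Q_1(\gamma)+Q_2(b)+o_p(R)$ on $\mathcal K$. Comparison with $(\tilde\gamma,\tilde b)$ shows that $\hat\gamma$ and $\hat b$ minimize $Q_1$ and $Q_2$ up to $o_p(R)$. Each criterion is a quadratic plus a convex function, so
$$
\|F(\hat\gamma-\tilde\gamma)\|_n^2+(\hat b-\tilde b)'\Sigma(\hat b-\tilde b)=o_p(R).
$$
With (13) and (14), this proves (7). It also gives
$$
\lambda\psi(\hat b)=Q_2(\hat b)-\hat b'\Sigma\hat b=-\lambda^2\nu/2+o_p(R).
$$
The function $\|b\|_1-\psi(b)$ is $2\sqrt s$-Lipschitz, so $\lambda\|\hat b\|_1=\lambda^2\|b^*\|_1/2+o_p(R)$.

For small fixed $\epsilon\in\mathbb R$ and $\eta\in\mathbb R^{q_1}$, Lemma 6 bounds $Q_1(\hat\gamma)+\epsilon\lambda\|\hat\gamma\|_1+\eta'\hat\gamma_1$ from below. Since $Q_1(\hat\gamma)=-\rho+o_p(R)$, we get
$$
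\epsilon\lambda\|\hat\gamma\|_1+\eta'\hat\gamma_1\ge\rho-\rho_\eta((1+\epsilon)\lambda)+o_p(R).
$$
By Lemma 5, the difference on the right equals
$$
2\epsilon(1-m_2/m)\rho-2(m/n)\,\eta'\sigma_{eu}+o(|\epsilon|+\|\eta\|)\rho,
$$
uniformly in $n$. Perturb one coordinate of $(\epsilon,\eta)$ at a time, with both signs, and let the perturbation tend to zero. This yields
$$
\lambda\|\hat\gamma\|_1=2(1-m_2/m)\rho+o_p(R),\qquad \hat\gamma_1=-2m\sigma_{eu}/n+o_p(R).
$$
Now (8) follows from (15), and (9) follows from $\hat\gamma_1=A_1'\hat\beta_1$.

Finally, $\min Q_1$ is monotone in $\lambda$, and $|\partial\ln\rho/\partial\ln\lambda|\le2$. A finite grid therefore makes Lemma 6 uniform over $[\lambda,C\lambda]$. The other estimates use events common to that range, which proves the uniformity claim. ■

**Proof of Corollary 1.** Put $\lambda_*=(\ell/ns)^{1/4}$. Since $\ell\le L$, the conditions of Proposition 3 hold on $[\lambda_*/B,B\lambda_*]$ for every fixed $B$. On this interval $\ln(k\lambda^2)\sim\ell$. The two errors are therefore uniformly equivalent to
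$$
\frac{\lambda^2\nu}4+\frac{\bar\sigma^4\ell}{2n\lambda^2}\qquad\text{and}\qquad\frac{\lambda\|b^*\|_1}2+\frac{\bar\sigma^4\ell}{n\lambda^3}.
$$
Minimizing these functions gives the stated values, which are of orders $s\lambda_*^2$ and $s\lambda_*$. It remains to exclude penalties outside the interval when $B$ is large. Below, $c$ does not depend on $B$.

The norm $\|\hat\theta\|_1$ is nonincreasing in $\lambda$. At both endpoints, (15) and Step 3 give
$$
\|\hat\theta\|_1-\|\theta^0\|_1=2\rho/\lambda-\lambda\nu/2+o_p(s\lambda_*).
$$

Hence, w.p.a.1, every $\lambda\ge B\lambda_*$ has
$$
\|\hat\Delta_{S_0}\|_1-\|\hat\Delta_{S_0^c}\|_1\ge\|\theta^0\|_1-\|\hat\theta\|_1\ge cBs\lambda_* .
$$
This bounds $\|\hat\Delta\|_1$ from below. It also gives $\|\hat\Delta\|_1\le2\sqrt s\|\hat\Delta\|$, so (11) yields $\|W\hat\Delta\|_n^2\ge cB^2s\lambda_*^2$.

Likewise, every $\lambda\le\lambda_*/B$ has $\|\hat\Delta\|_1\ge\|\hat\theta\|_1-\|\theta^0\|_1\ge cB^3s\lambda_*$. For the prediction error, the first-order conditions of (3) imply, for every $\Delta$,
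$$
\|W\hat\Delta\|_n^2\ge2\langle u,W\Delta\rangle_n-\|W\Delta\|_n^2-\lambda\|\Delta\|_1 .
$$
Take $\Delta=A^+\tilde\gamma$, with $\tilde\gamma$ computed at $\lambda_*/B$. By (13)–(15), the right side is at least $(1+o_p(1))\rho(\lambda_*/B)\ge cB^2s\lambda_*^2$. For large $B$, all four lower bounds exceed the minima found above. ■

### A.2 Lemmata

**Lemma 1** *If (10) and (11) hold and $128s\epsilon_n\le\kappa$, then*
$$
\|W\hat\Delta\|_n^2+\lambda\|\hat\Delta\|_1\le\max\{4\zeta,\ 128s\lambda^2/\kappa\}.
$$

**Proof.** Call the left side $X$. Comparing the criterion at $\hat\theta$ and $\theta^0$, and using (10), gives $X\le4\lambda\|\hat\Delta_{S_0}\|_1+2\zeta$. So either $X\le4\zeta$, or $X\le8\lambda\sqrt s\|\hat\Delta\|$. In the second case $\|\hat\Delta\|_1^2\le64s\|\hat\Delta\|^2$, and (11) gives $X\ge\kappa\|\hat\Delta\|^2/2$. Thus $X^2\le128s\lambda^2X/\kappa$. ■

**Lemma 2** *Let **A1** hold, and let $G$ be a matrix whose $t$-th row is $\mathcal F_{t-1}$-measurable. Fix constants $c_j,\tau_j>0$. Put $\chi(\tau)=2e^{-\tau^2}$ for $\tau\ge1$ and $\chi(\tau)=1+\ln(1/\tau)$ for $\tau<1$. There is a random variable $\Xi$ with $Ee^\Xi\le1$ such that, on the event that $\|G_j\|\le c_j$ for all $j$, every $b$ satisfies*
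$$
u'Gb\le\tfrac1{32}\|Gb\|^2+4\sqrt K\sum_j\tau_jc_j|b_j|+16K\Big\{\sum_j\chi(\tau_j)+\Xi\Big\}.
$$

**Proof.** Replace $u$, $G_j$ and $b_j$ by $u/\sqrt K$, $G_j/c_j$ and $c_jb_j/(16\sqrt K)$. It then suffices to take $K=c_j=1$ and prove
$$
u'Gb-\tfrac12\|Gb\|^2\le\sum_j\{4\tau_j|b_j|+\chi(\tau_j)\}+\Xi .
$$
For a product probability measure $\Pi$, put $\Xi=\ln\int\exp(u'Gy-\frac12\|Gy\|^2)\,\Pi(dy)$. By **A1** and Fubini's theorem, $Ee^\Xi\le1$. For any product measure $Q$ with mean $b$, Jensen's inequality gives
$$
u'Gb-\tfrac12\|Gb\|^2\le\sum_j\{\mathrm{KL}(Q_j\|\Pi_j)+\tfrac12\operatorname{Var}Q_j\}+\Xi .
$$
Let $\mathsf L_a$ have density $\frac12e^{-|y-a|}$. It has variance 2, and $\mathrm{KL}(\mathsf L_a\|\mathsf L_0)\le|a|$. We now choose each coordinate and drop the index $j$.

If $\tau<1$, give $\Pi$ the density $\frac\tau2e^{-\tau|y|}$ and take $Q=\mathsf L_b$. Then $\mathrm{KL}\le\ln(1/\tau)+\tau|b|$ and $\frac12\operatorname{Var}Q=1$.

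If $\tau\ge1$, take $\Pi=(1-e^{-\tau^2})\delta_0+e^{-\tau^2}\mathsf L_0$, where $\delta_0$ is the point mass at zero. Write $b=\vartheta a$ with $|a|=\max(|b|,\tau)$ and $\vartheta\in[0,1]$, and take $Q=(1-\vartheta)\delta_0+\vartheta\mathsf L_a$. Since $\vartheta\tau\le|b|$, convexity gives
$$
\mathrm{KL}\le2e^{-\tau^2}+\vartheta(\tau^2+|a|)\le\chi(\tau)+2\tau|b|.
$$
Also $\operatorname{Var}Q=2\vartheta+\vartheta(1-\vartheta)a^2\le3\tau|b|$. ■

**Lemma 3** *Let **A2** hold. For $1\le h\le n$, define $(Ha)_t=h^{-1}\sum_{i=1}^ha_{t-i}$, with $a_t=0$ for $t\le0$. Then*
$$
P\{\|(I-H)\mathbf M_j\|^2>8Knh\}\le e^{-n/h}.
$$
*If also **A3** holds and $L=o(n)$, then (11) holds w.p.a.1 with constant $\kappa>0$ and $\epsilon_n=CL/n$.*

**Proof.** By convexity, $\|(I-H)\mathbf M_j\|^2\le h^{-1}\sum_{i=1}^h\sum_{t=0}^{n-1}(M_{tj}-M_{t-i,j})^2$. Split each inner sum by the residue of $t$ modulo $h$. This gives $h^2$ sums, each containing at most $2n/h$ squared increments over disjoint intervals. Each increment $Y$ satisfies $E\exp\{Y^2/(4Kh)\}\le\sqrt2$, conditionally on the past at the start of its interval. Jensen's inequality over the $h^2$ sums gives
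$$
E\exp\{\|(I-H)\mathbf M_j\|^2/(4Kh^2)\}\le2^{n/h}.
$$
Markov's inequality proves the first claim.

Let $G$ have rows $\varepsilon_1',\dots,\varepsilon_{n-1}'$. The case $h=1$ shows that $\max_j\|G_j\|^2\le25Kn$ w.p.a.1. For a fixed unit vector $b$, apply **A3** at the dates $l,2l,\dots$. A binomial tail bound gives $P(\|Gb\|^2<4cn)\le e^{-cn}$.

Put $N=\lfloor c'n/L\rfloor$. On each coordinate subspace of dimension at most $N$, the map $b\mapsto\|Gb\|$ is $5\sqrt{KnN}$-Lipschitz. Nets of mesh $\sqrt{c/(25KN)}$ on the unit spheres of all these subspaces have at most $e^{CNL}$ points in total. For small $c'$, a union bound shows that, w.p.a.1, $\|Gb\|^2\ge cn\|b\|^2$ for all $N$-sparse $b$.

For a general $b\ne0$, let $\bar b$ be the average of $N$ independent vectors. Each equals $\|b\|_1\operatorname{sgn}(b_j)$ times the $j$-th basis vector with probability $|b_j|/\|b\|_1$. Taking expectations over $\bar b$ only,
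$$
cn\|b\|^2\le cnE\|\bar b\|^2\le E\|G\bar b\|^2\le\|Gb\|^2+25Kn\|b\|_1^2/N .
$$
Since $\|Gb\|\le2\|Wb\|$, (11) follows. ■

The next lemma is a standard argument; compare Loh and Wainwright (2012).

**Lemma 4** *Let $G$ be a centred Gaussian matrix with $n$ rows and at most $d$ columns, and suppose that $\operatorname{Var}(\operatorname{vec}G)$ is bounded in operator norm. If $\lambda\to0$ and $n\lambda^2/L\to\infty$, then, uniformly in $b$,*
$$
\big|\|Gb\|_n^2-E\|Gb\|_n^2\big|\le o_p(1)\,(\|b\|^2+\lambda^2\|b\|_1^2).
$$

**Proof.** Put $N=\lceil\lambda^{-2}\rceil$. Split $b$ into blocks of $N$ coordinates, in decreasing order of absolute value. The Euclidean norms of the blocks sum to at most $\|b\|+\lambda\|b\|_1$. It therefore suffices to show that the principal submatrices of $(G'G-EG'G)/n$ of order at most $2N$ tend to zero uniformly in operator norm. Nets of mesh $1/4$ reduce this to at most $(9d)^{2N}$ unit vectors. For each of them, Bernstein's inequality for weighted chi-squared sums bounds the probability of a deviation $\epsilon\le1$ by $2e^{-c\epsilon^2n}$. Finally, $NL=o(n)$. ■

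**Lemma 5** *System (6) has a unique solution, with the orders and limits stated after it. Moreover $m_2\asymp\min(k,\lambda^{-2})$. With $\varkappa=1-m_2/m\in(0,1)$,*
$$
\frac{\partial\ln\rho}{\partial\ln\lambda}=-2\varkappa,\qquad \frac{\partial\ln\rho}{\partial\ln\bar\sigma^2}=1+\varkappa,\qquad\frac{\partial\rho}{\partial\bar\sigma^2}=\frac mn,
$$
*and $\varkappa$ is a uniformly continuous function of $\ln(k\lambda^2/\bar\sigma^2)$.*

**Proof.** Integration by parts gives $\mu_2=\mu_0-\tau\mu_1$ and $\mu_0'=-(\mu_1+\tau\mu_0)$. The function $B=2\mu_0-\mu_2=\mu_0+\tau\mu_1$ has derivative $-2\tau\mu_0$. So $\tau^2/B$ increases from 0 to $\infty$, and the equation $\tau^2/B=k\lambda^2/\bar\sigma^2$ has one root.

As $k\lambda^2\to0$, we have $\tau\to0$ and $\mu_0,\mu_2\to1$. As $k\lambda^2\to\infty$, Gaussian tail asymptotics give $\tau^2\sim2\ln(k\lambda^2)$ and $\mu_2/\mu_0\sim2/\tau^2$. Then $m\sim\bar\sigma^2\tau^2/(2\lambda^2)$. The stated orders and limits follow.

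For fixed $k$ and $\bar\sigma$,
$$
\frac{d\ln\lambda}{d\tau}=\frac{B+\tau^2\mu_0}{\tau B},\qquad \frac{d\ln\rho}{d\tau}=-\frac{2\mu_1(B+\tau^2\mu_0)}{\mu_0B}.
$$
The second divided by the first is $-2\tau\mu_1/\mu_0=-2\varkappa$. The other derivatives follow because $\rho/\bar\sigma^2$ depends on $(\lambda,\bar\sigma)$ only through $\lambda/\bar\sigma$. The function $\varkappa$ is continuous and has limits 0 and 1, so it is uniformly continuous. ■

**Lemma 6** *Assume the conditions of Proposition 3. For fixed $\eta\in\mathbb R^{q_1}$, put*
$$
D(\lambda,\eta)=\sup_\gamma\{2u'F\gamma-\|F\gamma\|^2-n\lambda\|\gamma\|_1-n\eta'\gamma_1\}.
$$
*Let $\rho_\eta(\lambda)$ be $\rho$ computed with $\sigma_{eu}+\eta$ in place of $\sigma_{eu}$. Then $D(\lambda,\eta)\le(1+o_p(1))\,n\rho_\eta(\lambda)$, with equality when $\eta=0$.*

**Proof.** We use Gordon's inequality in the form of Thrampoulidis, Oymak and Hassibi (2015, Theorem 3(i)). Let $G$, $g$ and $\xi$ be independent, with i.i.d. standard normal entries. For compact index sets, a continuous function $\Psi$ and any real $x$,
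$$
P\Big(\min_z\max_\gamma\{z'G\gamma+\Psi(z,\gamma)\}<x\Big)\le2P\Big(\min_z\max_\gamma\{\|z\|g'\gamma+\|\gamma\|\xi'z+\Psi(z,\gamma)\}\le x\Big). \tag{16}
$$
Exchanging the two indices and changing signs gives the same bound for the upper tail of $\max_\gamma\min_z$. We apply both forms with $G=\mathbf E_2$ and $z=U'r$, conditionally on $(u,\mathbf E_1)$. Below, $\sim$ means that the ratio tends to one in probability.

*Step 1: constants.* Compute $\bar\sigma,\tau,m,m_2$ with $\sigma_{eu}+\eta$. Fix a small $\epsilon>0$ and put
$$
D_*=n\rho_\eta,\quad h=\frac n{2m},\quad \omega=\frac{n\lambda}2,\quad a=\frac{(1+\epsilon)\sqrt{m_2D_*}}{hm},\quad D_\epsilon=\frac m2(\bar\sigma^2+a^2h^2).
$$
By Lemma 5, $h$, $m$ and $m_2$ diverge, $D_*\asymp m$ and $ah=O(1)$. From (6),
$$
\omega=\tau h\sqrt{D_*},\qquad \bar\sigma^2m=(2-m_2/m)D_*,\qquad D_*\le D_\epsilon\le(1+\epsilon+\epsilon^2/2)D_* . \tag{17}
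$$
Let $\bar g_j=\operatorname{sgn}(g_j)(|g_j|-\tau)_+$. Since $\mu_0\mu_{2i}\le C\mu_i^2$ for $i=1,2$, Chebyshev's inequality gives
$$
\|\bar g\|^2\sim m_2,\qquad\tau\|\bar g\|_1\sim m-m_2,\qquad g'\bar g\sim m. \tag{18}
$$

*Step 2: a test vector.* Put $\Gamma=(I+UU'/h^2)^{-1}$ and $J=I-\Gamma$, so that $\Gamma UU'=h^2J$. The eigenvalues of $J$ are $(1+h^2/\varsigma_i^2)^{-1}$. Dominated convergence, with $i=\lceil xm\rceil$, gives
$$
\frac{\operatorname{tr}J}m\to\int_0^\infty\frac{dx}{1+\pi^2x^2/4}=1,\qquad \frac{\operatorname{tr}J^2}m\to\frac12,\qquad\frac{\operatorname{tr}\Gamma J}m\to\frac12 .
$$
Also $\mathbf 1'\Gamma\mathbf 1=\min_b\{\|\mathbf 1-Ub\|^2+h^2\|b\|^2\}\le2h+1$, as one sees by spreading unit mass evenly over the first $\lceil h\rceil$ coordinates of $b$.

For a symmetric nonrandom matrix $S$, we have $E(F_1'Su)=\frac12(\mathbf 1'S\mathbf 1-\operatorname{tr}S)\sigma_{eu}$. Therefore
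$$
E(F_1'\Gamma u)=-n\sigma_{eu}/2+o(n),\qquad E(F_1'\Gamma Ju)=o(n).
$$

Define
$$
\mathbf c=-(\sigma_{eu}+\eta)/h,\qquad r^*=\Gamma(u-F_1\mathbf c-aU\xi),\qquad \phi=u-r^* .
$$
We claim that
$$
\|\phi\|^2\sim D_\epsilon,\qquad \|U'r^*\|^2\sim h^2D_\epsilon,\qquad \xi'U'r^*\sim-(1+\epsilon)h\sqrt{m_2D_*}, \tag{19}
$$
$$
F_1'r^*=n\eta/2+o_p(n),\qquad \frac{F_1'\Gamma F_1}{h^2m}\to_pI,\qquad u'\phi\sim\bar\sigma^2m\ \text{ if }\eta=0. \tag{20}
$$

Up to $o(m)$, the means of $\|\phi\|^2$ and $\|U'r^*\|^2/h^2$ are, respectively,
$$
\sigma^2\operatorname{tr}J^2+h^2(\|\mathbf c\|^2+a^2)\operatorname{tr}\Gamma J\quad\text{and}\quad
\sigma^2\operatorname{tr}\Gamma J+h^2(\|\mathbf c\|^2+a^2)\operatorname{tr}J^2 .
$$
The other four means are
$$
E\xi'U'r^*=-ah^2\operatorname{tr}J,\qquad EF_1'r^*=EF_1'\Gamma u-h^2(\operatorname{tr}J)\mathbf c,
$$
$$
EF_1'\Gamma F_1=h^2(\operatorname{tr}J)I,\qquad Eu'\phi=\sigma^2\operatorname{tr}J+\mathbf c'EF_1'\Gamma u .
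$$
All six agree with the claim.

For the fluctuations, centred jointly Gaussian vectors satisfy $\operatorname{Var}(X'Y)\le2\|\operatorname{Var}X\|_{\rm op}E\|Y\|^2$. The vectors $\phi$ and $U'r^*/h$, and the columns of $U'\Gamma F_1/h^2$, have bounded covariance norm and mean squared length $O(m)$. Hence
$$
\|\phi\|^2,\quad\|U'r^*\|^2/h^2,\quad\xi'U'r^*/h,\quad F_1'r^*/h,\quad F_1'\Gamma F_1/h^2,\quad u'\phi
$$
are within $O_p(\sqrt m)$ of their means. As $m_2\to\infty$, the claim follows.

Now add $(F_1'\Gamma F_1)^{-1}(F_1'r^*-n\eta/2)=o_p(1/h)$ to $\mathbf c$, and redefine $r^*$ and $\phi$ accordingly. Then $F_1'r^*=n\eta/2$ exactly. This changes $\phi$, $U'r^*/h$ and $\xi'U'r^*/h$ by $o_p(\sqrt m)$ in norm, and $u'\phi$ by $o_p(m)$. So (19) and (20) remain valid.

*Step 3: upper bound.* Let $\omega'=(1+\epsilon)\omega$ and
$$
\mathcal R=\{r:F_1'r=n\eta/2,\ \|u-r\|^2\le(1+\epsilon)^2D_*\}.
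$$
By (17) and (19), w.p.a.1 we have $r^*\in\mathcal R$ and $\tau\|U'r^*\|\le\omega'$. Since $g'\gamma-\tau\|\gamma\|_1\le\|\bar g\|\|\gamma\|$,
$$
\max_{\|\gamma\|=1}\min_{r\in\mathcal R}\{\|U'r\|g'\gamma+\xi'U'r-\omega'\|\gamma\|_1\}\le\|U'r^*\|\|\bar g\|+\xi'U'r^* .
$$
The right side is negative w.p.a.1, by (17)–(19).

The second form of (16) now shows that, w.p.a.1, every $\gamma_2$ admits an $r\in\mathcal R$ with $r'F_2\gamma_2\le\omega'\|\gamma_2\|_1$. For this $r$,
$$
2u'F\gamma-\|F\gamma\|^2\le\|u-r\|^2+2r'F\gamma\le(1+\epsilon)^2D_*+n\eta'\gamma_1+2\omega'\|\gamma_2\|_1 .
$$
Thus $D((1+\epsilon)\lambda,\eta)\le(1+\epsilon)^2n\rho_\eta(\lambda)$ w.p.a.1. Apply this at $\lambda/(1+\epsilon)$ and use Lemma 5. It gives $D(\lambda,\eta)\le(1+\epsilon)^4n\rho_\eta(\lambda)$ w.p.a.1.

*Step 4: lower bound for $\eta=0$.* Put $D'=(1-7\epsilon)D_*$ and
$$
\mathcal R'=\{r:\|F_1'r\|_\infty\le\omega,\ \|u-r\|^2\le D'\}.
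$$
Suppose that $D(\lambda,0)\le D'$. By the first-order conditions, the residual at the maximizer lies in $\mathcal R'$ and satisfies $\|F_2'r\|_\infty\le\omega$. Hence
$$
\min_{r\in\mathcal R'}\max_{\|\gamma\|=a}\{r'F_2\gamma-\omega\|\gamma\|_1\}\le0 .
$$
By (16), it suffices to show that the corresponding auxiliary value exceeds $\epsilon D_*$ w.p.a.1.

Take $\gamma=a\bar g/\|\bar g\|$. By (17) and (18),
$$
g'\gamma\sim(1+\epsilon)\sqrt{D_*}/h,\qquad \omega\|\gamma\|_1\sim(1+\epsilon)(1-m_2/m)D_* .
$$
In particular, $g'\gamma\ge\|U'r^*\|/h^2$ w.p.a.1. The definition of $r^*$ gives $UU'r^*/h^2+aU\xi=\phi-F_1\mathbf c$. So for every $r\in\mathcal R'$,
$$
\|U'r\|g'\gamma+a\xi'U'r\ge r'(\phi-F_1\mathbf c)\ge u'\phi-\tfrac12\|\phi\|^2-\tfrac12D'-\omega\|\mathbf c\|_1 .
$$
Here $\omega\|\mathbf c\|_1=O_p(\lambda m)=o_p(m)$. By (17), (19) and (20), twice the auxiliary value is at least
$$
\{2(2-m_2/m)-(1+2\epsilon)-2(1+\epsilon)(1-m_2/m)\}D_*-D'-o_p(m)\ \ge\ 3\epsilon D_*-o_p(m).
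$$
Hence $D(\lambda,0)>(1-7\epsilon)D_*$ w.p.a.1. Since $\epsilon$ is arbitrary, the lemma follows. ■
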